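# Superlinear Convergence without a Hessian and the Gain from Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified secant equations use function values in the hope of faster convergence. We show that function values can give a higher order of convergence than any deterministic method can guarantee with gradients alone. We consider uniformly convex functions of $n\ge2$ variables whose gradient is Lipschitz continuous and is directionally differentiable at the minimizer, with a remainder of order $1+\nu$, $0<\nu\le1$. A method based on a modified conjugacy condition has R-order at least $(1+\nu)^{1/(n+1)}$ per evaluation, and no deterministic method using values and gradients can guarantee more than $(1+\nu)^{1/n}$. With gradients alone, the best guaranteed order lies between $(1+\nu/2)^{1/(n+1)}$ and $(1+\nu/2)^{1/(n-1)}$, which is strictly smaller when $n\ge4$. If the gradient is also $\nu$-order semismooth at the minimizer, the first pair of bounds holds with or without function values.

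**Keywords:** unconstrained optimization, secant equation, conjugacy condition, semismoothness, optimal order of convergence.

**AMS Subject Classification:** 65K05; 90C53; 90C60.

## 1 Introduction

Conjugate gradient (CG) and quasi-Newton methods solve the problem
$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$
without evaluating second derivatives. With $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, they obtain curvature information from the secant equation $B_{k+1}s_k=y_k$, in which the values $f_k$ do not appear.

Many authors have tried to profit from these values. Yuan [17] and Wei, Li and Qi [15] replaced $y_k$ by vectors of the form
$$\tilde y_k=y_k+\frac{\eta_k}{s_k^Tu_k}u_k,\qquad \eta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}), \tag{1.2}$$
and Zhang and Xu [18] studied a related correction. Following Andrei [1], Babaie-Kafaki and Mahdavi-Amiri [2] chose a hybrid CG parameter so that, before truncation,
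$$d_{k+1}^T\tilde y_k=-g_{k+1}^Ts_k, \tag{1.3}$$
with $u_k$ a convex combination of $s_k$ and $y_k$. For $\eta_k=0$, this is the conjugacy condition of Perry [12].

These modifications are justified by a smaller Taylor error for smooth $f$. That argument does not tell us whether a method using function values can be faster than *every* method using only gradients. Optimal orders in one variable go back to Brent, Winograd and Wolfe [4], and function values are known to lower the global complexity of nonconvex problems in one variable [6]. We know of no separation of convergence orders in several variables for functions with Lipschitz gradients.

A second question concerns functions with no Hessian at the solution, such as augmented Lagrangians and Moreau envelopes when strict complementarity fails. The generalized Newton method converges superlinearly for semismooth gradients, but it needs nonsingular generalized Hessians [14]. The quasi-Newton and secant results known to us require differentiability at the solution or further structure; see [8, 13].

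We address both questions by using $\eta_k$ in a different way. In place of (1.3), we impose
$$d_{k+1}^Ty_k=\eta_k-g_{k+1}^Ts_k. \tag{1.4}$$
The step to the minimizer $x^*$ satisfies (1.4) exactly whenever $f(x^*+\cdot)-f(x^*)$ is positively homogeneous of degree two, even if it is not quadratic. This leads to a method that is superlinearly convergent at a minimizer with quadratic growth, provided that the gradient is locally Lipschitz and directionally differentiable there. We then prove lower bounds for all deterministic methods. Theorem 4 collects the resulting bounds on the optimal order, including the separation for $n\ge4$.

The idea of obtaining linear equations for a minimizer from Euler's identity is due to Jacobson and Oksman [9], who proved finite termination on homogeneous functions. The closest convergence result we know is that of Charisopoulos and Davis [5]. They solve systems of such equations, of degree one, to minimize sharp semismooth functions with a known optimal value. Our lower bounds use a resisting oracle [11] and interpolation conditions of Whitney type [16]. They are constructed through the convex conjugate, which Liu, Li and Wen [10] also used to realize a prescribed BFGS trajectory.

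Section 2 describes the methods, and Section 3 proves their convergence. Section 4 contains the lower bounds, and Section 5 gives the conclusions.

## 2 Two Conjugate Direction Methods

We first derive the identity behind (1.4), and then build on it a method that uses function values and one that does not. Norms are Euclidean, and arithmetic is exact.

For a stationary point $x^*$ of $f$, let
$$E(x)=2\big(f(x)-f(x^*)\big)-\nabla f(x)^T(x-x^*). \tag{2.1}$$
This is the error in Euler's identity for functions homogeneous of degree two about $x^*$.

**Lemma 1.** *For $x,s\in\mathbb R^n$, put $g=\nabla f(x)$ and*
$$y=\nabla f(x+s)-g,\qquad \eta=2\big(f(x)-f(x+s)\big)+s^T\big(g+\nabla f(x+s)\big). \tag{2.2}$$
*Then*
$$y^T(x^*-x)=\eta-g^Ts+E(x+s)-E(x). \tag{2.3}$$

*Proof.* By (2.1),
$$E(x)-E(x+s)=2\big(f(x)-f(x+s)\big)+\nabla f(x+s)^Ts+y^T(x-x^*).$$
The first two terms on the right add up to $\eta-g^Ts$. ∎

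Taking $x=x_{k+1}$ and $s=-s_k$, and dropping the terms with $E$, gives (1.4). To determine $x^*$ we need $n$ independent equations, which we obtain from conjugate directions.

A *cycle at $x$ with radius $\sigma$* is the following procedure. For $j=1,\dots,n$, choose by any fixed rule a unit vector $v_j$ orthogonal to $y_1,\dots,y_{j-1}$. Set $s_j=\sigma v_j$, and compute $y_j$ and $\eta_j$ from (2.2). Both methods below stop if $g_k=0$.

**Method M1.** Choose $x_0$ and set $\xi=1$. Iteration $k$ is as follows.

1. Perform a cycle at $x_k$ with radius $\sigma=\xi\|g_k\|$, and test whether
$$v_j^Ty_j\ge\|g_k\|,\qquad j=1,\dots,n. \tag{2.4}$$
2. If (2.4) fails, double $\xi$ provided that $\xi^2\|g_k\|\le1$, and in either case go to Step 4.
3. Solve
$$y_j^Td=\eta_j-g_k^Ts_j,\qquad j=1,\dots,n. \tag{2.5}$$
If $\|d\|\le\|g_k\|^{1/2}$, $f(x_k+d)\le f_k$ and $\|\nabla f(x_k+d)\|\le\frac12\|g_k\|$, accept $x_{k+1}=x_k+d$ and end the iteration.
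4. Set $x_{k+1}=x_k-\alpha g_k$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $f(x_{k+1})\le f_k-\frac\alpha2\|g_k\|^2$.

If $f(x^*)$ is known, one evaluation can be saved. We omit the first point of the cycle, put $y_1=g_k$ and $v_1=g_k/\|g_k\|$, and replace the first equation of (2.5) by $g_k^Td=-2(f_k-f(x^*))$. We call this variant M1\*.

**Method M2.** Choose $x_0$ and $p>1$. Iteration $k$ is as follows.

1. Perform a cycle at $x_k$ with radius $\|g_k\|^p$, omitting the numbers $\eta_j$. Solve $y_j^Td=-g_k^Ts_j$, $j=1,\dots,n$.
2. If $\|\nabla f(x_k+d)\|\le\frac12\min_{i\le k}\|g_i\|$, accept $x_{k+1}=x_k+d$.
3. Otherwise set $x_{k+1}=x_k-\alpha g_k$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $\nabla f(x_{k+1})^Tg_k\ge\frac12\|g_k\|^2$.

## 3 Convergence Analysis

After defining the function classes and the order of a method, we analyze M1 without convexity and M2 for uniformly convex functions. We write $r=\|x-x^*\|$ and $r_k=\|x_k-x^*\|$. In this section, $C$ denotes constants independent of $k$.

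DEFINITION 1. Let $0<\nu\le1$. The class $\mathcal B_\nu$ consists of the uniformly (strongly) convex functions on $\mathbb R^n$ with a Lipschitz gradient for which
$$\nabla f(x)=G(x-x^*)+O(r^{1+\nu})\qquad(x\to x^*), \tag{3.1}$$
where $x^*$ is the minimizer and $G$ is a map with $G(tv)=tG(v)$ for $t\ge0$. The subclass $\mathcal S_\nu$ consists of those functions that also satisfy
$$\nabla f(x)-\nabla^2f(x)(x-x^*)=O(r^{1+\nu}) \tag{3.2}$$
at the points $x$ where the Hessian exists.

The map $G$ is the directional derivative of $\nabla f$ at $x^*$, and it need not be linear. Condition (3.2) adds $\nu$-order semismoothness at $x^*$ [14].

DEFINITION 2. A *deterministic method* generates evaluation points $w_0,w_1,\dots$, each determined by the answers at the previous points. An answer is the pair $(f(w_i),\nabla f(w_i))$, or only $\nabla f(w_i)$ for a *gradient-only* method. All trial points are counted, and a method that stops repeats its final iterate. The *order* of the method on $f$ is
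$$\liminf_{k\to\infty}\big(\max\{0,-\ln\|w_k-x^*\|\}\big)^{1/k}.$$
For a class $\mathcal C$, let $\rho_{fg}(\mathcal C)$ be the supremum over all deterministic methods of the infimum of the order over $f\in\mathcal C$. Define $\rho_g(\mathcal C)$ in the same way for gradient-only methods.

No restriction is placed on memory or on the work between evaluations.

**Lemma 2.** *Let $\nabla f$ be Lipschitz near a stationary point $x^*$.*

1. *If $\nabla f$ is directionally differentiable at $x^*$, then $E(x)=o(r^2)$.*
2. *If (3.1) holds, then $E(x)=O(r^{2+\nu})$.*
3. *If (3.2) holds, then $E$ has Lipschitz constant $O(t^{1+\nu})$ on the ball $r\le t$, as $t\to0$.*

*Proof.* By the Lipschitz condition and the compactness of the unit sphere, directional differentiability gives $\nabla f(x^*+v)=G(v)+o(\|v\|)$. Integration along the segment gives
$$f(x^*+v)-f(x^*)=\tfrac12G(v)^Tv+o(\|v\|^2).$$
Substitution in (2.1) proves the first claim, and the second follows in the same way. Finally, $E$ is locally Lipschitz, and its gradient equals the left side of (3.2) almost everywhere. ∎

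**Lemma 3.** *Let $v_j$ be a unit vector orthogonal to $y_1,\dots,y_{j-1}$, with $v_j^Ty_j\ge a\sigma>0$ and $\|y_j\|\le b\sigma$, for $j=1,\dots,n$. Then*
$$\|w\|\le\frac{C(a,b,n)}{\sigma}\max_j|y_j^Tw|\qquad\text{for all }w\in\mathbb R^n.$$

*Proof.* The distance from $y_j$ to the span of its predecessors is at least $a\sigma$. So $Y=[y_1,\dots,y_n]$ satisfies $|\det Y|\ge(a\sigma)^n$ and $\|Y\|\le\sqrt n\,b\sigma$. Now use $\|Y^{-1}\|\le\|Y\|^{n-1}/|\det Y|$. ∎

In particular, (2.4) implies that (2.5) has a unique solution.

ASSUMPTIONS 1.

1. The level set $\{x: f(x)\le f(x_0)\}$ is bounded.
2. The function $f$ is differentiable on $\mathbb R^n$, and its gradient is locally Lipschitz.

**Theorem 1.** *Suppose that Assumptions 1 hold and that M1 does not stop. Then $g_k\to0$. Let $x^*$ be a limit point of $\{x_k\}$ at which $\nabla f$ is directionally differentiable and near which*
$$f(x)-f(x^*)\ge\mu r^2,\qquad \mu>0. \tag{3.3}$$
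*Then $x_k\to x^*$, all late iterations use $n+1$ evaluations, and $r_{k+1}=o(r_k)$. If moreover $E(x)=O(r^{2+\nu})$, then $r_{k+1}=O(r_k^{1+\nu})$, and the order is at least $(1+\nu)^{1/(n+1)}$.*

*The same holds for M1\*, supplied with the value $f(x^*)$, with $n$ in place of $n+1$.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla f$ on an open ball containing the level set and all trial points of Step 4. In that step $\alpha\ge\min\{1,1/(2L)\}$. Since $f_k$ is nonincreasing and bounded below, $\|g_k\|^2$ is summable over the iterations that use Step 4. At these iterations $\|g_{k+1}\|\le(1+L)\|g_k\|$, and at all others $\|g_{k+1}\|\le\frac12\|g_k\|$. Hence $g_k\to0$, and so $x_{k+1}-x_k\to0$.

By (3.3) and Lemma 2, in a neighborhood of $x^*$ we have
$$\nabla f(x)^T(x-x^*)\ge\mu r^2,\qquad \mu r\le\|\nabla f(x)\|\le Lr. \tag{3.4}$$
All limit points are stationary, so $x^*$ is an isolated limit point. As the steps tend to zero, $x_k\to x^*$.

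We next show that $\xi$ is eventually constant. It is doubled only when $\sigma\le\|g_k\|^{1/2}$, and for large $k$ the points of such a cycle satisfy (3.4). Since $r_k\le\sigma/(\mu\xi)$, for all sufficiently large $\xi$ we get
$$v_j^Ty_j\ge\frac{\mu(\sigma-r_k)^2-L(\sigma+r_k)r_k}{\sigma}-\|g_k\|\ge\frac{\mu\sigma}2-\|g_k\|\ge\|g_k\|.$$
The required size of $\xi$ depends only on $\mu$ and $L$, so there are finitely many doublings. Then $\xi^2\|g_k\|\le1$ for all large $k$. Since no further doubling occurs, (2.4) holds for all large $k$.

Lemma 1 and (2.5) give
$$y_j^T(x_k+d-x^*)=E(x_k)-E(x_k+s_j).$$
For M1\*, the right side is $-E(x_k)$ when $j=1$. We have $\xi\mu r_k\le\sigma\le\xi Lr_k$, so Lemma 3 with $a=1/\xi$ and $b=\max\{1,L\}$ yields
$$\|x_k+d-x^*\|\le\frac C{r_k}\max_{\|x-x^*\|\le Cr_k}|E(x)|=o(r_k). \tag{3.5}$$
By (3.3) and (3.4), the three tests of Step 3 hold for all large $k$. Thus (3.5) proves both estimates for $r_{k+1}$.

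Each late iteration evaluates the $n$ points of the cycle ($n-1$ for M1\*) and the point $x_{k+1}$. All of these lie within $Cr_k$ of $x^*$. The estimate $r_{k+1}=O(r_k^{1+\nu})$ implies $-\ln r_k\ge(1+\nu)^k/C$ for large $k$, which gives the order. ∎

Theorem 1 needs neither strict complementarity nor nonsingular generalized Hessians. We note three consequences.

- If $f$ is uniformly convex, continuously differentiable and piecewise quadratic on finitely many polyhedra, then $E$ vanishes near $x^*$. By (3.5), M1 terminates finitely.
- If $f$ is semialgebraic, its locally Lipschitz gradient is directionally differentiable and satisfies (3.2) for some $\nu>0$ [3]. So Assumptions 1 and quadratic growth at a limit point suffice for an order greater than one.
- The previous statement applies to the Moreau envelope of a proper closed convex semialgebraic function with quadratic growth at a unique minimizer. An evaluation is then one proximal step with a fixed parameter, together with the value at the proximal point.

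**Theorem 2.** *On $\mathcal B_\nu$, M2 with $p=1+\nu/2$ has order at least $(1+\nu/2)^{1/(n+1)}$. On $\mathcal S_\nu$, M2 with $p=1+\nu$ has order at least $(1+\nu)^{1/(n+1)}$.*

*Proof.* Assume that the method does not stop. Let $\mu$ be the convexity modulus and $L$ the Lipschitz constant of the gradient. Then $v_j^Ty_j\ge\mu\sigma$, $\|y_j\|\le L\sigma$ and $|\eta_j|\le L\sigma^2$. Lemmas 1 and 3 give
$$\|x_k+d-x^*\|\le C\Big(\sigma+\frac1\sigma\max_j|E(x_k+s_j)-E(x_k)|\Big).$$
For small $r_k$, Lemma 2 bounds the right side by $C(\sigma+r_k^{2+\nu}/\sigma)$ on $\mathcal B_\nu$, and by $C(\sigma+r_k^{1+\nu})$ on $\mathcal S_\nu$. In both cases this is $O(r_k^p)$.

By convexity, Step 3 decreases $f$ by at least $\frac\alpha2\|g_k\|^2$, where $\alpha\ge\min\{1,1/(2L)\}$. Hence $\inf_k\|g_k\|=0$, whether Step 2 accepts finitely or infinitely often. Take an iterate whose gradient norm is sufficiently small and is the smallest so far. From that iterate on, Step 2 always accepts and $r_{k+1}\le Cr_k^p$. Each of these iterations uses $n+1$ evaluations. ∎

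## 4 Lower Bounds and Comparison of the Methods

We now construct, for any given method, a function on which it converges slowly. We work with the convex conjugate of $f$, because moving the minimizer of $f$ only adds a linear term to the conjugate.

In this section $n\ge2$, and $C\ge1$ denotes constants depending only on $n$ and $\nu$. *Homogeneous* means positively homogeneous of degree two. We write $[h]$ for the Lipschitz constant of $\nabla h$, and put
$$\mathcal Dh(g)=\nabla h(g)-\nabla^2h(g)g=\nabla\big(2h-g^T\nabla h\big)(g).$$
We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.

DEFINITION 3. A function
$$\varphi(g)=z^Tg+\tfrac12\|g\|^2+Q(g)+R(g)$$
is *admissible with center $z$* if $Q$ and $R$ are $C^1$ on $\mathbb R^n$ and $C^2$ away from the origin, $Q$ is homogeneous, $R(0)=0$, and
$$[Q]\le\tfrac18,\qquad[R]\le\tfrac18,\qquad\|\nabla R(g)\|\le\|g\|^{1+\nu}.$$
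It is *strongly admissible* if also $\|\mathcal DR(g)\|\le\|g\|^{1+\nu}$ for $g\ne0$.

**Lemma 4.** *Let $\varphi$ be admissible, and let $f(x)=\max_g\{g^Tx-\varphi(g)\}$. Then $f\in\mathcal B_\nu$, $x^*=z$ and $f(x^*)=0$. Away from $z$, the function $f$ is $C^2$ and $\frac45I\preceq\nabla^2f\preceq\frac43I$. The remainder in (3.1) is at most $3r^{1+\nu}$ in norm. If $\varphi$ is strongly admissible, then $f\in\mathcal S_\nu$, with the same bound in (3.2).*

*Proof.* We have $\frac34I\preceq\nabla^2\varphi\preceq\frac54I$ away from the origin, and $\nabla f=(\nabla\varphi)^{-1}$. This gives the minimizer, its value and the Hessian bounds.

Let $g=\nabla f(x)$, so that $\|g\|\le\frac43r$. The map $g\mapsto g+\nabla Q(g)$ has an inverse $G$ with Lipschitz constant $\frac87$, and $G(tv)=tG(v)$ for $t\ge0$. Since $g=G(x-z-\nabla R(g))$, the bound in (3.1) follows. Finally, $\nabla^2Q(g)g=\nabla Q(g)$ gives
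$$\nabla f(x)-\nabla^2f(x)(x-z)=-\nabla^2f(x)\,\mathcal DR(g),$$
which proves the bound in (3.2). ∎

For nonzero vectors $g_i$ and points $w_i=\nabla\varphi(g_i)$, we use the notation
$$t_i=\|g_i\|,\qquad u_i=\frac{g_i}{t_i},\qquad\theta_{ij}=\|u_i-u_j\|,\qquad A_{ij}=\frac{\|g_i-g_j\|}{t_it_j}.$$
Let $D_{ij}$ be the distance from $z$ to the affine hull of $\{w_i,w_j\}$. Note that
$$t_i\ge\tfrac45\|w_i-z\|,\qquad A_{ij}\ge\Big|\frac1{t_i}-\frac1{t_j}\Big|. \tag{4.1}$$

**Lemma 5.** *If $\varphi$ is admissible, then*
$$D_{ij}A_{ij}\le2\Big(\theta_{ij}+\frac{\|\nabla R(g_i)\|}{t_i}+\frac{\|\nabla R(g_j)\|}{t_j}\Big).$$

*Proof.* Put $b_i=(w_i-z)/t_i=u_i+\nabla Q(u_i)+\nabla R(g_i)/t_i$. Then $\|b_i\|\le\frac54$, and $\|b_i-b_j\|$ is at most $\frac98$ times the expression in parentheses. The parallelogram spanned by $w_i-z$ and $w_j-z$ has area
$$D_{ij}\|w_i-w_j\|\le t_it_j\|b_i\|\,\|b_i-b_j\|.$$
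Now use $\|w_i-w_j\|\ge\frac34\|g_i-g_j\|$ and $\frac43\cdot\frac54\cdot\frac98<2$. ∎

The next lemma interpolates gradients, within given tolerances, by a homogeneous function. Its constant grows exponentially with the number of points, which will not affect the order.

**Lemma 6.** *Let $u_1,\dots,u_N$ be unit vectors, let $\theta_{ij}=\|u_i-u_j\|$, and let $0\le\tau_1\le\dots\le\tau_N$. Suppose that vectors $a_i$ satisfy $\|a_i\|\le\kappa$ and, for $j<i$,*
$$\|a_i-a_j\|\le\kappa(\theta_{ij}+\tau_i),\qquad|a_i^Tu_j-a_j^Tu_i|\le\kappa(\theta_{ij}^2+\tau_i). \tag{4.2}$$
*Then there is a homogeneous function $P$, smooth away from the origin, such that*
$$[P]\le C^N\kappa,\qquad\|\nabla P(u_i)-a_i\|\le C^N\kappa\,\tau_i\quad(1\le i\le N).$$

*Proof.* We start with $P=0$ and treat the points in order. Suppose that $[P]\le K$ and $\|\nabla P(u_j)-a_j\|\le K\tau_j$ for $j<i$, where $K\ge\kappa$. Put
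$$m=a_i-\nabla P(u_i),\qquad\theta=\min\big(\{1\}\cup\{\theta_{ij}:j<i\}\big),\qquad\tau=\tau_i.$$
We claim that
$$\|m\|\le2K(\theta+\tau),\qquad|m^Tu_i|\le4K(\theta^2+\tau). \tag{4.3}$$

If $\theta=1$, this follows from $\|m\|\le2K$. Otherwise, choose $j<i$ with $\theta_{ij}=\theta$. The first inequality follows from (4.2) and the triangle inequality. By Euler's identity,
$$\nabla P(u_i)^Tu_j-\nabla P(u_j)^Tu_i=2P(u_i)-2P(u_j)+\big(\nabla P(u_i)+\nabla P(u_j)\big)^T(u_j-u_i).$$
The right side is a difference of two first-order Taylor remainders, so its modulus is at most $K\theta^2$. With (4.2) and the induction hypothesis, this gives $|m^Tu_j|\le2K(\theta^2+\tau)$. Then $|m^Tu_i|\le|m^Tu_j|+\theta\|m\|$ proves (4.3).

If $\theta=0$, we leave $P$ unchanged. Otherwise, put
$$m'=\frac{\theta}{\theta+\tau}(I-u_iu_i^T)m+\frac{\theta^2}{\theta^2+\tau}u_iu_i^Tm.$$
By (4.3), $\|m'\|\le6K\theta$, $|u_i^Tm'|\le4K\theta^2$ and $\|m-m'\|\le6K\tau$. Define
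$$B(v)=\chi\Big(\frac{\|v-u_i\|}\theta\Big)\Big(\tfrac12u_i^Tm'+(v-u_i)^Tm'\Big),\qquad b(g)=\|g\|^2B\Big(\frac g{\|g\|}\Big),$$
with $b(0)=0$. The derivatives of $B$ of order $l=0,1,2$ are bounded by $CK\theta^{2-l}$, so $[b]\le CK$. Moreover, $\nabla b(u_i)=m'$, and $b$ vanishes near every $u_j$ with $j<i$. Hence $P+b$ satisfies the induction hypothesis for $j\le i$, with $CK$ in place of $K$. ∎

We can now prove the lower bounds.

**Theorem 3.** *Let $n\ge2$, $0<\nu\le1$ and $0<\delta\le1$. There is a constant $\Gamma=\Gamma(n,\nu,\delta)$ with the following properties.*

*(a) For every deterministic gradient-only method, there is $f\in\mathcal B_\nu$ such that*
$$\|w_k-x^*\|\ge\exp\big(-\Gamma(1+\nu/2)^{k/(n-1)}\big)\qquad\text{for all }k.$$

*(b) For every deterministic method using values and gradients, there is $f\in\mathcal S_\nu$ such that*
$$\|w_k-x^*\|\ge\exp\big(-\Gamma(1+\nu)^{k/n}\big)\qquad\text{for all }k.$$

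*In both cases $\|w_0-x^*\|\le\delta$, $f(x^*)=0$, and $f$ satisfies the corresponding bounds of Lemma 4.*

*Proof.* Put $(p,\ell)=(1+\nu/2,\,n-1)$ in case (a), and $(p,\ell)=(1+\nu,\,n)$ in case (b). Divide the indices $0,1,2,\dots$ into consecutive blocks of length $\ell$. Let $\varepsilon_k=\varepsilon^{k+1}$, where $\varepsilon\in(0,\frac14)$ will be chosen small, depending only on $n$ and $\nu$. Starting from $c_{-1}=\delta$, define
$$\delta_k=\begin{cases}\varepsilon_kc_{k-1}^{\,p},&k\text{ starts a block},\\ \varepsilon_kc_{k-1},&\text{otherwise},\end{cases}\qquad c_k=\frac{\delta_k}{4(k+1)}.$$
Over one block, $-\ln c_k$ is multiplied by $p$ and increased by $O(k+1)$. Therefore
$$c_k\ge\exp(-\Gamma p^{k/\ell})\quad(k\ge0),\qquad\sum_{j>k}\delta_j\le c_k\quad(k\ge-1). \tag{4.4}$$

*Step 1: the resisting oracle.* We construct admissible functions $\varphi_k$ with centers $z_k$, starting from $\varphi_0(g)=w_0^Tg+\frac12\|g\|^2$. At stage $k$, the conjugate of $\varphi_k$ reproduces the answers already given at $w_0,\dots,w_{k-1}$. Let $g_0,\dots,g_{k-1}$ be the gradients in these answers. The method now supplies $w_k$.

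Let $k_0$ be the first index of the block containing $k$. Call an index $i$ *old* if $i<k_0$, and *current* if $k_0\le i<k$. Let $V$ be the orthogonal complement of the current gradients. Call the last stage of a block in case (b) *exceptional*. Then $\dim V\ge1$ at exceptional stages, and $\dim V\ge2$ at all others.

We choose $e\in V$ with $\|e\|\le\delta_k$, and put $z_{k+1}=z_k+e$. At an exceptional stage, one of two opposite vectors of length $\delta_k$ gives $\|z_{k+1}-w_k\|\ge2c_k$.

At any other stage, take a line through $w_k$ and $w_i$ for each $i\le k$. We choose $z_{k+1}$ at distance at least $2c_k$ from all these lines. To see that this is possible, consider a two-dimensional disc in $z_k+V$ with center $z_k$ and radius $\delta_k$. Each line excludes at most a strip of width $4c_k$. The excluded area is thus at most $8(k+1)c_k\delta_k=2\delta_k^2<\pi\delta_k^2$.

In Steps 2 and 3 we find a function
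$$h(g)=e^Tg+P(g)+U(g),$$
where $P$ is homogeneous, $U$ vanishes near the origin, and both are smooth away from the origin, such that
$$[P],\,[U]\le2^{-k-4},\qquad\|\nabla U(g)\|\le2^{-k-4}\|g\|^{1+\nu},\qquad\nabla h(g_i)=0\quad(i<k). \tag{4.5}$$
In case (b) it will also satisfy
$$\|\mathcal DU(g)\|\le2^{-k-4}\|g\|^{1+\nu},\qquad h(g_i)=0\quad(i<k). \tag{4.6}$$
Since $\sum_k2^{-k-4}=\frac18$, the function $\varphi_{k+1}=\varphi_k+h$ is admissible with center $z_{k+1}$, and strongly admissible in case (b). Its conjugate has gradient $g_i$ at $w_i$ for $i<k$. In case (b), the values $g_i^Tw_i-\varphi_{k+1}(g_i)$ are unchanged as well. We answer at $w_k$ with this conjugate. Note that $g_k\ne0$, because $w_k\ne z_{k+1}$.

We record the estimates available for constructing $h$, with all quantities referring to $\varphi_k$. Put $c=c_{k-1}$ and $\bar c=c_{k_0-1}$, so that $c\le\bar c\le1$. By the choice of the centers and (4.4), for $i,j<k$,
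$$\|w_i-z_k\|\ge c_i,\qquad D_{ij}\ge c_{\max\{i,j\}}\ \text{ unless stage }\max\{i,j\}\text{ is exceptional}. \tag{4.7}$$
In particular, $t_i\ge\frac45c$ for all $i<k$, and $t_i\ge\frac45\bar c$ for old $i$. The definition of $\delta_k$ gives
$$\|e\|\le\delta_k\le\varepsilon_k\min\{c,\bar c^{\,p}\}. \tag{4.8}$$

*Step 2: construction of $h$ in case (a).* We apply Lemma 6 to all $i<k$, ordered by increasing $t_i$, with
$$a_i=-e/t_i,\qquad\tau_i=t_i^\nu,\qquad\kappa=10\varepsilon_k.$$
Clearly $\|a_i\|\le\kappa$. For a pair $i,j$, write $\theta=\theta_{ij}$ and $\tau=\max\{\tau_i,\tau_j\}$. Lemma 5 gives $D_{ij}A_{ij}\le4(\theta+\tau)$. No stage is exceptional, so $D_{ij}\ge c$, and
$$\|a_i-a_j\|\le\|e\|A_{ij}\le4\varepsilon_k(\theta+\tau). \tag{4.9}$$

It remains to bound
$$\beta=|a_i^Tu_j-a_j^Tu_i|=\frac{|e^T(g_i-g_j)|}{t_it_j}.$$
If both indices are current, then $\beta=0$. If at least one is old, then $\bar c^{\,\nu}\le2\tau$, and hence $\bar c^{\,\nu/2}\theta\le\theta^2+\tau$. If both are old, then $D_{ij}\ge\bar c$, so (4.8) gives
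$$\beta\le\|e\|A_{ij}\le4\varepsilon_k\bar c^{\,\nu/2}(\theta+\tau)\le8\varepsilon_k(\theta^2+\tau).$$
If $i$ is current and $j$ is old, then $e^Tu_i=0$, so $|e^Tg_j|\le t_j\|e\|\theta$. By (4.1), (4.8), (4.9) and $\theta\le2$,
$$\beta\le\frac{\theta\|e\|}{t_i}\le\theta\Big(\|e\|A_{ij}+\frac{\|e\|}{t_j}\Big)\le4\varepsilon_k\theta(\theta+\tau)+\tfrac54\varepsilon_k\bar c^{\,\nu/2}\theta\le10\varepsilon_k(\theta^2+\tau).$$
Thus (4.2) holds. We obtain $P$ such that, with $K=C^k\kappa$,
$$[P]\le K,\qquad\|e+\nabla P(g_i)\|\le Kt_i^{1+\nu}\quad(i<k).$$

We remove the remaining gradient errors one at a time, starting with $U=0$. Suppose that $[U]\le K'$ and $\|\nabla U(g)\|\le K'\|g\|^{1+\nu}$, where $K'\ge K$, and that $\nabla h(g_j)=0$ for $j<i$. Put $m=\nabla h(g_i)$, and let $\sigma$ be the distance from $g_i$ to $\{0,g_0,\dots,g_{i-1}\}$. Since $[h]\le2K'$ and $\|\nabla h(0)\|=\|e\|\le K't_i$, we have
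$$\|m\|\le3K'\sigma,\qquad\|m\|\le2K't_i^{1+\nu}.$$
If $\sigma=0$, then $m=0$. Otherwise, subtract
$$\chi(\|g-g_i\|/\sigma)\,m^T(g-g_i)$$
from $U$. This makes $\nabla h(g_i)=0$, and changes nothing near the origin or the earlier points. On the support of this function $\|g\|\ge t_i/2$, so the bounds for $U$ persist with $CK'$ in place of $K'$.

After $k$ such corrections, all constants are at most $C^{k+1}\varepsilon_k$. For small $\varepsilon$, this proves (4.5). The values $h(g_i)$ need not vanish, which is harmless because the method does not see function values.

*Step 3: construction of $h$ in case (b).* We first separate the gradients by size. Define $\lambda_k$ by $\lambda_k^p=\delta_k/\sqrt{\varepsilon_k}$. There are only $k$ numbers $t_i$, so we can choose
$$\Delta=\Delta_k\in\{16^{-j}\lambda_k:0\le j\le k\}$$
such that no $t_i$ lies in $(\Delta/16,\Delta)$. Call $i$ *near* if $t_i\le\Delta/16$, and *far* otherwise. From (4.8) and $p\le2$,
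$$\Delta^p\le c,\qquad\Delta\le\varepsilon_k^{1/4}\bar c,\qquad\|e\|\le256^k\sqrt{\varepsilon_k}\,\Delta^p. \tag{4.10}$$
For small $\varepsilon$, every old index is therefore far, so every near index is current. For $k\ge1$ we also have
$$\Delta_k\le\lambda_k\le\varepsilon_k^{1/4}\lambda_{k-1}\le16^{-k}\lambda_{k-1}\le\Delta_{k-1}.$$

The function $U$ constructed at stage $k$ will vanish for $\|g\|\le\Delta_k/4$. By induction, the term $R$ of $\varphi_k$ thus satisfies $\nabla R(g_i)=0$ for near $i$. No current index belongs to an exceptional stage, so (4.7) gives $D_{ij}\ge c$ whenever $i$ is near.

For two near indices, Lemma 5 gives $\|e\|A_{ij}\le2\varepsilon_k\theta_{ij}$, and also $e^Tg_i=e^Tg_j=0$. So Lemma 6 applies to the near indices with $a_i=-e/t_i$, $\tau_i=0$ and $\kappa=2\varepsilon_k$. It gives a homogeneous function $P_0$ such that, with $K=C^k\kappa$,
$$[P_0]\le K,\qquad\nabla P_0(g_i)=-e,\qquad P_0(g_i)=-\tfrac12e^Tg_i=0\qquad(i\text{ near}). \tag{4.11}$$

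We next cut $P_0$ off near the far points. For near $i$, put $\vartheta_i=c/(5t_i)$. Then $\Delta^\nu\le\vartheta_i\le\frac14$, by (4.10) and $t_i\ge\frac45c$. For $g\ne0$, define
$$\psi_i^0(g)=\chi\Big(\frac{\|\,g/\|g\|-u_i\,\|}{\vartheta_i}\Big),\qquad\psi_i(g)=\psi_i^0(g)\,\chi\Big(\frac{\|g\|}{\vartheta_i^{1/\nu}}\Big).$$
Let $\psi^0=1-\prod_i(1-\psi_i^0)$ and $\psi=1-\prod_i(1-\psi_i)$, with products over the near indices. Set
$$h(g)=\chi(\|g\|/\Delta)\,e^Tg+\psi(g)P_0(g),\qquad h(0)=0.$$

In a neighborhood of a near point, $h=e^Tg+P_0$. By (4.11), $h$ and $\nabla h$ vanish at that point.

In a neighborhood of a far point $g_j$, the function $h$ vanishes identically. Indeed, suppose that $g_j$ lies in the support of some $\psi_i$. Then $\theta_{ij}\le\vartheta_i$ and $t_j^\nu\le\vartheta_i$, and (4.1) and Lemma 5 give the contradiction
$$\frac{15c}{16t_i}\le D_{ij}A_{ij}\le2(\theta_{ij}+t_j^\nu)\le\frac{4c}{5t_i}.$$

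Finally, write $h=e^Tg+P+U_1+U_2$, where
$$P=\psi^0P_0,\qquad U_1=\big(\chi(\|g\|/\Delta)-1\big)e^Tg,\qquad U_2=(\psi-\psi^0)P_0.$$
The function $P$ is homogeneous, and $U=U_1+U_2$ vanishes for $\|g\|\le\Delta/4$. We have $\|\nabla U_1\|,\|\mathcal DU_1\|\le C\|e\|$ and $[U_1]\le C\|e\|/\Delta$. By (4.10), $U_1$ satisfies the norm bounds in (4.5) and (4.6) with the constant $C^{k+1}\sqrt{\varepsilon_k}$ in place of $2^{-k-4}$.

To estimate $P$ and $U_2$, consider $g\ne0$ in the support of some $\psi_i^0$. Let $\vartheta$ be the smallest $\vartheta_i$ among such indices. For near $i$ we have $P_0(u_i)=0$ and $\|\nabla P_0(u_i)\|\le5\varepsilon_k\vartheta_i$. Taylor's formula and homogeneity therefore give, for $l=0,1,2$,
$$\|\nabla^lP_0(g)\|\le CK(\vartheta\|g\|)^{2-l}.$$
The product rule gives
$$\|\nabla^l\psi(g)\|+\|\nabla^l\psi^0(g)\|\le Ck^l(\vartheta\|g\|)^{-l}.$$
Hence $[P],[U_2]\le Ck^2K$ and $\|\nabla U_2(g)\|\le CkK\vartheta\|g\|$.

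Since $P_0$ and $P$ are homogeneous, $\mathcal DU_2=-\nabla(P_0\,g^T\nabla\psi)$. Only the radial cutoffs contribute to $g^T\nabla\psi$, so
$$|g^T\nabla\psi|\le Ck,\qquad\|\nabla(g^T\nabla\psi)\|\le\frac{Ck^2}{\vartheta\|g\|}.$$
It follows that $\|\mathcal DU_2(g)\|\le Ck^2K\vartheta\|g\|$. Moreover, $U_2$ vanishes near $g$ unless $\vartheta\le(4\|g\|)^\nu$. So both $\nabla U_2$ and $\mathcal DU_2$ are bounded by $Ck^2K\|g\|^{1+\nu}$. All constants are at most $C^{k+1}\sqrt{\varepsilon_k}$, and (4.5) and (4.6) follow for small $\varepsilon$.

*Step 4: the limit.* By (4.4) and (4.5), $\varphi_k$ converges locally in $C^1$, and locally in $C^2$ away from the origin. The limit is admissible with center $x^*=\lim z_k$, and is strongly admissible in case (b). Its conjugate $f$ reproduces every answer, so the method applied to $f$ generates exactly the points $w_k$. By (4.4) and (4.7), $\|w_0-x^*\|\le\delta$ and $\|w_k-x^*\|\ge c_k$ for all $k$. Lemma 4 completes the proof. ∎

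These functions have fixed regularity constants, and their minimizers can be arbitrarily close to the starting point. Poor conditioning or a poor initial guess is thus not the cause of the lower bounds.

**Theorem 4.** *For $n\ge2$ and $0<\nu\le1$, each of $\rho_{fg}(\mathcal B_\nu)$, $\rho_{fg}(\mathcal S_\nu)$ and $\rho_g(\mathcal S_\nu)$ lies in the interval*
$$\big[(1+\nu)^{1/(n+1)},\ (1+\nu)^{1/n}\big],$$
*whereas*
$$(1+\nu/2)^{1/(n+1)}\le\rho_g(\mathcal B_\nu)\le(1+\nu/2)^{1/(n-1)}.$$
*In particular,*
$$\rho_g(\mathcal B_\nu)<\rho_{fg}(\mathcal B_\nu)\qquad\text{for all }n\ge4.$$
*If the optimal value is supplied, the optimal order of deterministic methods using values and gradients is exactly $(1+\nu)^{1/n}$ on both classes, and M1\* attains it.*

*Proof.* The lower estimates follow from Lemma 2 and Theorems 1 and 2. The upper estimates follow from Theorem 3 and $\mathcal S_\nu\subset\mathcal B_\nu$. They remain valid when the optimal value is supplied, because that value is always zero in Theorem 3.

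For the strict inequality, we need $(1+\nu/2)^{n+1}<(1+\nu)^{n-1}$, and it suffices to check $n=4$. The function $3\ln(1+\nu)-5\ln(1+\nu/2)$ vanishes at $\nu=0$. It increases on $[0,\frac12]$, decreases on $[\frac12,1]$, and equals $\ln(256/243)>0$ at $\nu=1$. Hence it is positive on $(0,1]$. ∎

## 5 Conclusions

The correction $\eta_k$ in the modified secant equation gives a linear equation for the minimizer that stays accurate when there is no Hessian there. We used it to obtain a superlinearly convergent method whose order on $\mathcal B_\nu$ and $\mathcal S_\nu$ is optimal among deterministic methods, up to one evaluation per iteration.

A method of order $\rho$ needs asymptotically $\ln\ln(1/\epsilon)/\ln\rho$ evaluations to reach accuracy $\epsilon$. On $\mathcal B_\nu$, function values reduce the optimal count by a factor that tends to $\ln(1+\nu)/\ln(1+\nu/2)$ as $n\to\infty$. This limit is about $1.71$ for $\nu=1$, and approaches $2$ for small $\nu$. On $\mathcal S_\nu$, the factor is at most $1+1/n$. For smooth problems, secant-type methods reach an order whose logarithm is asymptotic to $(\ln n)/n$ (see [7]). Theorem 4 shows that this factor $\ln n$ is necessarily lost on $\mathcal S_\nu$.

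We have not proved a separation for $n=2,3$, for randomized methods, or for infinitely differentiable functions. The constant in Lemma 3 can grow exponentially with $n$, and we report no numerical experiments. A well-conditioned, limited-memory use of (1.4) is a natural subject for further work.
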